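# Tight Limits of Recentered Barrier Costs for Fully Actuated Reach-Avoid Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Belta satisfy co-safe temporal logic formulas by solving a sequence of reach-avoid optimal control problems. Each cost contains a barrier recentered at the current target, and each value function is assumed to be continuously differentiable. We study when this assumption can hold for smooth, fully actuated plants with quadratic state cost on bounded smooth safe sets in $\mathbb R^n$, $n\ge2$.

Let $\varepsilon$ be the barrier weight. On every nonconvex safe set, and for every small $\tau$, there is a target with clearance of order $\tau$ for which every regulator that depends continuously on the initial state is suboptimal by a worst-case factor of order at least $1+\sqrt\varepsilon/\tau^2$. This order is attained when the closed safe set is diffeomorphic to a ball. Hence the assumption can hold at all targets only on convex sets.

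We then construct a different barrier that makes it hold on every such ball, for every target and every drift obeying a given $C^2$ bound. For $n\le3$ no barrier covers more safe sets. Finally, for the single integrator with isotropic costs, smoothness can be obtained at arbitrarily small cost on simply connected planar sets, whereas its cost is unbounded over sets diffeomorphic to a ball when $n\ge3$.

## I. Introduction

A syntactically co-safe linear temporal logic (scLTL) formula can be satisfied by following an accepting run of its automaton and solving one reach-avoid problem per transition. Cohen and Belta [1], building on [2], pose each of these problems as optimal regulation to a point of the next region of interest (ROI). Forbidden regions enter the cost through a recentered barrier function (RBF) [3], obtained by subtracting from a reciprocal barrier its tangent plane at the target and squaring the result. The value functions are assembled into a hybrid barrier certificate and are learned online by the method of [4]. Both steps assume that the value functions are continuously differentiable.

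This assumption was questioned in [5], and [6] acknowledges that it may fail. Neither work determines when it holds. The known general obstruction is topological: the basin of a continuously stabilized point is contractible [7], which rules out bounded obstacles (see also [8], [9]). Kunisch and Vásquez-Varas [10] give a smooth bump penalty with a nondifferentiable value function, and Meng and Liu [11] avoid the assumption by using viscosity solutions. In the other direction, inverse optimality [12] produces costs with smooth value functions, but it computes them from a model of the drift, which is unknown in [1].

These results leave open what happens on a safe set that has no holes but is not convex, such as a bent corridor. The question matters for temporal logic because the target changes at every transition, and the cost is recentered with it.

In this paper we address it for smooth, fully actuated plants with quadratic state cost on bounded smooth safe sets.

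1. On a nonconvex set, recentering creates a closed hypersurface on which the barrier cost vanishes and which encloses an expensive region. This yields a lower bound on the suboptimality of every continuous regulator, whatever its memory or number of basis functions. The bound is tight up to constants when the closed safe set is diffeomorphic to a ball (Theorem 1).
2. On every such ball there is one barrier that, after being cut off near the target, gives a $C^2$ value function for every target and every drift obeying a given $C^2$ bound (Theorem 2). In dimensions two and three this meets the topological obstruction exactly.
3. For the single integrator with isotropic costs, a suitable barrier can be made arbitrarily weak on simply connected planar sets. In higher dimensions no barrier has this property on all sets diffeomorphic to a ball (Theorem 3).

The second result uses a negatively curved conformal metric. Its construction adapts the Morse function technique of Yuan [13], [14], whose metrics are not complete, and the drift is treated in the manner of a weak magnetic field [15]. The planar result is a weighted counterpart of the uniqueness of shortest paths in simply connected regions [16].

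Section II collects the tools we use, and Section III states the problem. Section IV treats the RBF, and Section V presents the new barrier. Section VI contains the examples, and Section VII discusses limitations.

## II. Preliminaries

### A. Notation

Smooth means $C^\infty$, gradients are row vectors, and $\|\cdot\|$ is the Euclidean norm. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend on the plant, the safe set with its defining function, and the matrices in the cost, but not on the target or the barrier weight. We write $X\asymp Y$ if $cY\le X\le CY$.

A bounded smooth domain $\Omega$ is a *smooth ball* if there is a diffeomorphism $\Phi$ from $\mathrm{cl}(\Omega)$ onto the closed unit ball. For $n\in\{2,3\}$, every contractible bounded smooth domain is a smooth ball, by the theorems of Schoenflies and Alexander.

### B. Tools from Geometry and Topology

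**(F1)** (Borsuk [17]) If $\Sigma\subset\mathbb R^n$ is compact and $z$ lies in a bounded component of $\mathbb R^n\setminus\Sigma$, then the inclusion $\Sigma\to\mathbb R^n\setminus\{z\}$ is not null-homotopic.

**(F2)** (Chern–Lashof [18]) A compact connected smooth hypersurface on which almost every height function has exactly two critical points bounds a convex set.

**(F3)** (Morse lemma with parameters [19]) Suppose $E(y,\omega)$ is smooth and $E(\cdot,0)$ has a nondegenerate critical point at $0$. After a local change of $y$ that is smooth in $\omega$, we have $E=S(y)+k(\omega)$. Here $S$ is a fixed quadratic form with the signature of the Hessian, and $k(\omega)$ is the critical value.

**(F4)** [20] Compact pieces of the unstable manifold of a hyperbolic equilibrium depend $C^1$-continuously on the vector field in the $C^1$ topology. For a Hamiltonian field, this manifold is Lagrangian and lies in the energy level of the equilibrium.

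**(F5)** [21] On a complete simply connected manifold with nonpositive sectional curvature, the distance $d$ from a point is convex, and is smooth away from that point. Its Hessian is bounded above in terms of a local lower curvature bound and a lower bound on $d$. If the curvature is at most $-1$, then $\mathrm{Hess}\cosh d\ge\cosh d$ as quadratic forms.

## III. Problem Formulation

Fix a state of the automaton. Let $\{h\ge0\}$ be the forbidden region, let $\Omega=\{h<0\}$ be the safe set, and write $\rho=-h$. The plant is $\dot x=f(x)+g(x)u$.

**Assumption 1.** The set $\Omega\subset\mathbb R^n$, $n\ge2$, is bounded and connected. The functions $f,g,h$ are smooth, $\nabla h\ne0$ on $\partial\Omega$, and $g(x)\in\mathbb R^{n\times n}$ is invertible on $\mathrm{cl}(\Omega)$.

This assumption is in force throughout. Let $a\in\Omega$ be the target, denoted $x_d$ in [1], and put $e=x-a$. As in [1], set $u=-g(a)^{-1}f(a)+\mu$, so that
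$$\dot x=F(x)+g(x)\mu,\qquad F(x)=f(x)-g(x)g(a)^{-1}f(a).$$

A *barrier cost* is a smooth function $B:\Omega\to[0,\infty)$ with $B(a)=0$. The running cost is
$$r=q(x)+\mu^TR\mu,\qquad q=Q+B,\qquad Q=e^TQ_0e,$$
where $Q_0$ and $R$ are symmetric positive definite. The value $V^*(\xi)$ is the infimum of $\int_0^\infty r\,dt$ over trajectories in $\Omega$ that start at $\xi$.

With $A=(gR^{-1}g^T)^{-1}$, the Hamilton–Jacobi–Bellman (HJB) equation is
$$\tfrac14\nabla VA^{-1}\nabla V^T-\nabla VF=q.\tag{1}$$
By dynamic programming, $V^*$ satisfies (1) wherever it is differentiable. For a solution $V$, put $\mu_V=-\frac12R^{-1}g^T\nabla V^T$. Along every trajectory,
$$\dot V+r=(\mu-\mu_V)^TR(\mu-\mu_V).\tag{2}$$

Since $\|F\|^2\le C\|e\|^2\le Cq$, we have $r\asymp q+\|\dot x\|^2$. Consequently,
$$r\ge c\sqrt q\,\|\dot x\|,\qquad V^*(\xi)\le C\int_\gamma\sqrt q\,\|dx\|\tag{3}$$
for every rectifiable path $\gamma$ in $\Omega$ from $\xi$ to $a$. The second bound follows by traversing $\gamma$ at speed $\sqrt q$.

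**Definition 1** (Regularity). The value function is *regular* if it is $C^1$ on $\Omega$ and tends to infinity at $\partial\Omega$.

These are the properties from which [1, Prop. 1] obtains stability and safety.

**Definition 2** (Continuous regulator). A *continuous regulator* is a family of trajectories $x(t;\xi)\in\Omega$, with $x(0;\xi)=\xi$, that is continuous on $[0,\infty)\times\Omega$ and converges to $a$ uniformly for $\xi$ in compact sets. Its cost is denoted by $J(\xi)$. The *price of continuity* $P$ is the infimum of all $K$ such that some continuous regulator satisfies $J\le KV^*$ on $\Omega$, with $\inf\emptyset=\infty$.

A continuous regulator may be time-varying, carry learning states, and know $f$. The next proposition records standard consequences of the definitions (cf. [7]).

**Proposition 1.**

1. If a continuous regulator exists, then $\Omega$ is contractible.
2. Let $\Sigma\subset\Omega$ be compact, and let $z\ne a$ lie in a bounded component of $\mathbb R^n\setminus\Sigma$. Every continuous regulator has a trajectory that starts in $\Sigma$ and passes through $z$.
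3. If $V^*$ is regular, then $P=1$.

*Proof.* A continuous regulator deforms each compact set into an arbitrarily small ball about $a$. Thus all homotopy groups of $\Omega$ vanish, and Whitehead's theorem gives the first claim. The same deformation and (F1) give the second.

For the third, fix $\theta\in(0,1)$. A partition of unity gives a smooth feedback on $\Omega\setminus\{a\}$ for which the right side of (2), with $V=V^*$, is at most $\theta q$. Then $\dot V^*\le-(1-\theta)r$. Equation (1) gives $\|\nabla V^*\|\le C\sqrt q$, so the closed-loop velocity is $O(\|e\|)$ near $a$. The sublevel sets of $V^*$ are compact, so this feedback defines a continuous regulator with $J\le V^*/(1-\theta)$. ∎

**Problem 1.** Determine how large $P$ can be for the RBF of [1], and find the safe sets on which a barrier cost chosen without knowledge of $f$ can make $V^*$ regular for every target.

## IV. Limits of the Recentered Barrier

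With weight $\varepsilon>0$, the RBF of [1] is
$$B=\varepsilon D^2,\qquad D(x)=b(x)-b(a)-\nabla b(a)e,\qquad b=1/\rho.\tag{4}$$
Put $\tau=\rho(a)$, which is comparable to the distance from $a$ to $\partial\Omega$. Since $\rho D\to1$ at $\partial\Omega$, (3) shows that $V^*$ tends to infinity there. Only differentiability is at issue.

### A. The Zero Set of the Barrier

Define $m=\tau-\nabla\rho(a)e$ and $E=\rho-\tau-\nabla\rho(a)e$. Direct substitution gives
$$\tau^2D=\frac{\tau^2}{\rho}-m=\frac{(\rho-\tau)^2}{\rho}-E.\tag{5}$$
The barrier cost therefore vanishes on $\mathcal Z=\{x\in\Omega:\rho m=\tau^2\}$. For small $\tau$, this set follows a hyperplane across the safe set and closes up along the wall. We show that part of it encloses a region where the barrier is large.

**Proposition 2.** Suppose $\Omega$ is contractible and not convex. There are $\tau_0,r_1,c,C>0$ with the following property. For each $\tau\in(0,\tau_0)$ there are a target $a$ with $\rho(a)=\tau$, a compact set $\Sigma\subset\mathcal Z$ containing $a$, and a point $z$ in a bounded component of $\mathbb R^n\setminus\Sigma$ such that:

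1. every point of $\Sigma$ is joined to $a$ by a path in $\Sigma$ of length at most $C$;
2. $\rho\ge c$ and $|D|\ge c/\tau^2$ on the ball of radius $r_1$ about $z$.

*Proof.* **Step 1: a generic concave point.** By Alexander duality, $\partial\Omega$ is connected. We claim that at some $p\in\partial\Omega$ the restriction of $\nabla^2\rho(p)$ to the tangent space is nonsingular and has a positive eigenvalue.

Suppose not. If $n=2$, the boundary curvature has one sign, so $\Omega$ is convex. If $n\ge3$, every Morse height function on $\partial\Omega$ has only local extrema as critical points. On a connected manifold of dimension at least two, such a function has exactly two critical points, so $\Omega$ is convex by (F2). This proves the claim.

These points $p$ form an open set on which the Gauss map is a local diffeomorphism. Almost every height function is Morse and has distinct critical values. Indeed, the critical values are locally smooth functions of the direction, with the critical points as their gradients, so two of them agree only on a hypersurface. We may thus choose $p$ so that its tangent hyperplane is transverse to $\partial\Omega$ at every other common point.

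**Step 2: a normal form near $p$.** Take coordinates $(y,\rho)$ centered at $p$, and let $a=(0,\tau)$. The function $E$ is smooth in $(y,\rho,\tau)$ and vanishes to second order at $x=a$. Its Hessian in $y$ at the origin is the form from Step 1.

Apply (F3) with parameters $(\rho,\tau)$. The critical value and its $\rho$-derivative vanish at $\rho=\tau$. Hence, in the new coordinates,
$$E=S(y)+(\rho-\tau)^2\kappa(\rho,\tau),$$
where $\kappa$ is smooth, $S$ takes positive values somewhere, and still $a=(0,\tau)$. These coordinates are bi-Lipschitz uniformly in $\tau$.

On a small box $\mathcal U=\{\|y\|<\delta,\ 0<\rho<\delta\}$ with $|\kappa\rho|\le1/20$, equation (5) becomes
$$\tau^2D=w(\rho)^2-S(y),\qquad w(\rho)=(\rho-\tau)\sqrt{1/\rho-\kappa}.\tag{6}$$
Since $|\rho-\tau|\le\rho+\tau$,
$$w'(\rho)=\frac{\rho+\tau}{2\rho^{3/2}}\big(1+O(\rho)\big),$$
which is positive for small $\delta$.

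If $(y,\rho)\in\mathcal Z\cap\mathcal U$, the path $s\mapsto\big(sy,\,w^{-1}(s\,w(\rho))\big)$, $0\le s\le1$, joins $a$ to this point within $\mathcal Z\cap\mathcal U$. All its coordinates are monotone, so its length is at most $C$.

**Step 3: the length bound.** The set $\mathcal Z$ is compact because $m$ is bounded. As $\tau\to0$, $m$ converges smoothly to $m_0=-\nabla\rho(p)(x-p)$.

We claim that each $x_0\in\mathrm{cl}(\Omega)$ has a neighborhood $\mathcal N$, independent of $\tau$, such that for small $\tau$ any two points of $\mathcal Z\cap\mathcal N$ are joined in $\mathcal Z$ by a path of length at most $C$. Step 2 covers $x_0=p$. For $x_0\ne p$ there are three cases.

- If $\rho m_0\ne0$ at $x_0$, or if $m_0(x_0)<0$, then $\mathcal Z$ misses a neighborhood of $x_0$.
- If one of $\rho,m_0$ vanishes at $x_0$ and the other is positive, then $\nabla(\rho m_0)(x_0)\ne0$. By the implicit function theorem, $\mathcal Z$ is locally a graph of uniformly bounded slope over a ball.
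- If both vanish, transversality extends $(\rho,m)$ to coordinates that are uniformly bi-Lipschitz. In a coordinate cube, $\mathcal Z$ is the product of a cube and a monotone arc of the hyperbola $\rho m=\tau^2$.

Cover $\mathrm{cl}(\Omega)$ by finitely many such neighborhoods. Chaining paths through them shows that $\mathcal Z$ has finitely many components, each of intrinsic diameter at most $C$. Let $\Sigma$ be the component containing $a$. It has the first property and contains $\mathcal Z\cap\mathcal U$.

**Step 4: the enclosed point.** Fix $y_0$ with $\|y_0\|<\delta$ and $s_0=S(y_0)\in(0,\delta/2)$. Consider the arc
$$I=\{y=y_0,\ s_0/2\le\rho\le2s_0\},$$
with endpoints $z_-$ and $z_+$. For small $\tau$ we have $w>0$ and $w^2/\rho\in[0.9,1.1]$ on $I$. By (6), $\tau^2D$ increases strictly along $I$ from at most $-0.45s_0$ to at least $0.8s_0$. Thus $I$ meets $\Sigma$ exactly once.

Choose an open set $\mathcal O\supset\Sigma$ whose closure is compact in $\Omega$ and meets $\mathcal Z$ only in $\Sigma$. Let $\eta=\min_{\partial\mathcal O}|D|>0$, and let $\mathrm{sat}$ denote truncation to $[-1,1]$. Define $\Theta=\exp(i\pi\,\mathrm{sat}(D/\eta))$ on $\mathcal O$ and $\Theta=-1$ elsewhere. This function is continuous on $\mathbb R^n$ and equals $1$ exactly on $\Sigma$.

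As $\mathbb R^n$ is simply connected, $\Theta=\exp(i\pi\vartheta)$ for a continuous real function $\vartheta$. Along $I$, the function $\vartheta$ takes an even integer value exactly once, and crosses it. Every path from $z_-$ to $z_+$ must take that value, and so must meet $\Sigma$. Hence one of $z_\pm$, which we call $z$, lies in a bounded component of $\mathbb R^n\setminus\Sigma$.

Finally, (5) shows that $\nabla(\tau^2D)$ is uniformly bounded on $\{\rho\ge s_0/4\}$. This gives the second property. ∎

### B. Matching Bounds on the Price of Continuity

An optimal trajectory starting on $\Sigma$ can stay on $\Sigma$ and pay no barrier cost. A continuous family of trajectories must sweep across the region that $\Sigma$ encloses. The next theorem shows that this effect determines the worst-case order of $P$.

**Theorem 1.** Let $B$ be the RBF (4).

1. If $\Omega$ is not convex, then for every sufficiently small $\tau>0$ there is a target with $\rho(a)=\tau$ such that, for all $\varepsilon>0$,
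$$P\ge c\left(1+\frac{\sqrt\varepsilon}{\tau^2}\right).$$
2. If $\Omega$ is a smooth ball, then for every target and all $\varepsilon>0$,
$$P\le C\left(1+\frac{\sqrt\varepsilon}{\tau^2}\right).$$
This bound is achieved by a static feedback that uses $f$.
3. If $h$ is convex, $f$ is linear and $g$ is constant, then $V^*$ is regular for every target and all $\varepsilon>0$.

*Proof.* **Part 1.** If $\Omega$ is not contractible, then $P=\infty$. Otherwise take $a,\Sigma,z$ from Proposition 2. On $\Sigma$ we have $q=Q\le C$, so (3) gives $V^*\le C$ there.

By Proposition 1, any continuous regulator has a trajectory from some $\xi\in\Sigma$ through $z$. This trajectory must then leave the ball of radius $r_1$ about $z$. By (3), $J(\xi)\ge c\sqrt\varepsilon/\tau^2$. Together with $P\ge1$, this proves the bound.

**Part 2.** Put $y=\Phi(x)$, $y_a=\Phi(a)$, $\psi(y)=-\log(1-\|y\|^2)$ and $\Lambda=1+\sqrt\varepsilon/\tau^2$. Then $\|y-y_a\|\asymp\|e\|$ and $1-\|y\|^2\asymp\rho$. Define
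$$W=\Lambda\|y-y_a\|^2+\sqrt\varepsilon\,\big[\psi(y)-\psi(y_a)-\nabla\psi(y_a)(y-y_a)\big].$$
This function is positive definite about $a$ and tends to infinity at $\partial\Omega$.

Let $\Delta=\nabla\psi(y)-\nabla\psi(y_a)$. Convexity of $\psi$ gives $\Delta\,(y-y_a)\ge0$, so the two terms of the gradient do not cancel:
$$\|\nabla W\|\asymp\Lambda\|e\|+\sqrt\varepsilon\,\|\Delta\|.\tag{7}$$

We next show that
$$\|\Delta\|+\|e\|/\tau^2\asymp|D|+\|e\|/\tau^2.\tag{8}$$
If $\rho\ge\tau/2$, both $\|\Delta\|$ and $|D|$ are at most $C\|e\|/(\rho\tau)+C\|e\|/\tau^2\le C\|e\|/\tau^2$. If $\rho<\tau/2$, then $\|e\|\ge c\tau$, and
$$D=\frac1\rho+O\Big(\frac{\|e\|}{\tau^2}\Big),\qquad\|\Delta\|=\frac{2}{1-\|y\|^2}+O\Big(\frac{\|e\|}{\tau^2}\Big).$$
So (8) holds in both cases. Since $\sqrt q\asymp\|e\|+\sqrt\varepsilon|D|$, equations (7) and (8) yield
$$c\sqrt q\le\|\nabla W\|\le C\Lambda\sqrt q.\tag{9}$$

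Choose $\mu$ so that $\dot x=-\sqrt q\,\nabla W^T/\|\nabla W\|$, with $\dot x=0$ at $a$. This field is smooth away from $a$ and is $O(\|e\|)$ near $a$. By (9), $r\le Cq\le-C\dot W$. We thus obtain a continuous regulator with $J\le CW$.

Along any trajectory, (3) and (9) give $-\dot W\le C\Lambda r$. A trajectory of finite cost has $\liminf_{t\to\infty}\|e\|=0$, so $W\le C\Lambda V^*$. Hence $J\le C\Lambda V^*$.

**Part 3.** Here $b$ is convex, so $D$ is convex and nonnegative, and $q$ is convex. The dynamics are affine, so $V^*$ is convex.

Fix $\xi$. Nearly optimal trajectories from $\xi$ stay in the compact set $\{V^*\le V^*(\xi)+1\}$. Near this set, the running cost has bounded second derivatives in $(x,\dot x)$. Perturbing such a trajectory by $\pm\max(1-t,0)\,v$ gives
$$V^*(\xi+v)+V^*(\xi-v)-2V^*(\xi)\le O(\|v\|^2).$$
A convex function with this property is differentiable at $\xi$, and a differentiable convex function is $C^1$. ∎

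**Corollary 1.** If some defining function $h$ satisfying Assumption 1 and some fixed weight $\varepsilon$ make $V^*$ regular for every target under the RBF, then $\Omega$ is convex. For linear plants the converse holds.

*Proof.* Necessity follows from Proposition 1 and part 1 of Theorem 1. For the converse, compose the gauge of $\Omega$ about an interior point with a smooth convex nondecreasing function that is constant near $0$, and that vanishes with positive slope at $1$. This gives a smooth convex $h$, and part 3 applies. ∎

The next three remarks concern a contractible nonconvex $\Omega$ and the targets of Proposition 2.

**Remark 1.** The lower bound uses convergence only to find one time at which all trajectories from $\Sigma$ lie in a small fixed ball about $a$. It therefore also applies to safe closed loops that depend continuously on the initial state and are uniformly ultimately bounded within that ball, with the cost counted up to that time. Ultimate boundedness is the type of guarantee sought in [1, Prop. 2].

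**Remark 2.** The loss persists if initial states must have the same clearance as the target. Move each $\xi\in\Sigma$ with $\rho(\xi)<\tau$ along $\nabla\rho$ to the level $\rho=\tau$. The arc has length $O(\tau)$. On it $\tau^2/\rho\le m(\xi)$, so $|D|\le C/\tau^2$. Hence $V^*\le C(1+\sqrt\varepsilon/\tau)$ on the moved set. The motion is a homotopy that avoids $z$, so the worst-case ratio over $\{\rho\ge\tau\}$ is at least $c\min\{\sqrt\varepsilon/\tau^2,\,1/\tau\}$.

**Remark 3.** The certificate in [1] needs differentiability outside the target ROI, and this fails too. Fix $\varepsilon$ and take $\tau$ small. The component enclosed by $\Sigma$ lies in $\Omega$, because $\mathbb R^n\setminus\Omega$ is connected and unbounded. Since $V^*\le C$ on $\Sigma$ and $V^*(z)\ge c\sqrt\varepsilon/\tau^2$, the function $V^*$ has a local maximum of at least this height in that component. By (1), it is not differentiable there. On a ball of radius $c\tau$ about $a$, (3) gives $V^*\le C(1+\sqrt\varepsilon)$. The maximum therefore lies outside any ROI contained in that ball.

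## V. A Barrier for Every Target and Drift

The failure above comes from subtracting a tangent plane, which changes the cost far from the target. We instead fix one barrier and multiply it by a cutoff near the target. The barrier is shaped so that optimal trajectories, followed backward in time, spread apart and never meet.

### A. Constructing the Cost Function

We regard $A(x)$ as a Riemannian metric on $\mathrm{cl}(\Omega)$. It does not involve $f$.

**Proposition 3.** If $\Omega$ is a smooth ball, there is a smooth function $\lambda\asymp1/\rho$ on $\Omega$ such that $1/\lambda$ is smooth on $\mathrm{cl}(\Omega)$ and the metric $\mathfrak g=\lambda^2A$ is complete with sectional curvature at most $-1$.

*Proof.* In this proof, derivatives and norms refer to $A$. The function $\zeta=\|\Phi\|^2$ has exactly one critical point, a nondegenerate minimum. For constants $M\ge k\ge1$, set
$$\log\lambda=\frac Mk\exp(k\zeta)-\log(1-\zeta),\qquad s_1=M\exp(k\zeta),\qquad s_2=\frac1{1-\zeta}.$$
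For a 2-plane $\Pi$, split $\nabla\zeta$ into its component $\nabla^\Pi\zeta$ in $\Pi$ and its normal component $\nabla^\perp\zeta$. The formula for sectional curvature under a conformal change gives
$$\begin{aligned}-\lambda^2\sec_{\mathfrak g}(\Pi)={}&(s_1+s_2)\,\mathrm{tr}_\Pi\mathrm{Hess}\,\zeta+(ks_1+s_2^2)|\nabla^\Pi\zeta|^2\\&+(s_1+s_2)^2|\nabla^\perp\zeta|^2-\sec_A(\Pi).\end{aligned}\tag{10}$$

Let $C_1$ bound $|\mathrm{tr}_\Pi\mathrm{Hess}\,\zeta|$ and $|\sec_A|$. Choose $c_1>0$ and a neighborhood of the critical point such that $\zeta\le1/2$ and $\mathrm{tr}_\Pi\mathrm{Hess}\,\zeta\ge c_1$ inside it, and $|\nabla\zeta|^2\ge c_1$ outside it.

Inside, (10) is at least $c_1M-C_1$. Outside, we use $(s_1+s_2)^2\ge ks_1+s_2^2$ to bound (10) below by
$$c_1(ks_1+s_2^2)-C_1(s_1+s_2)-C_1.$$
Take $k\ge(C_1+1)/c_1$ and then $M$ large. Both bounds are then at least $c_1s_2^2/2$.

Since $\lambda\asymp s_2\asymp1/\rho$, the metric is complete and its curvature is at most a negative constant. Multiplying $\lambda$ by a small constant makes the curvature at most $-1$. ∎

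Fix a smooth nondecreasing function $\chi$ on $[0,\infty)$ with $\chi(s)=s$ near $0$ and $\chi(s)=1$ for $s\ge1$. For $N\ge1$ and $\delta>0$, define
$$B(x)=N^2\lambda(x)^2\,\chi\!\left(\frac{e^TA(a)e}{\delta^2}\right).\tag{11}$$
For small $\delta$ the cutoff acts only inside the target ROI. Outside the ROI, the barrier cost does not depend on the target.

### B. Regularity of the Value Function

The next theorem shows that (11) gives a regular value function using only a bound on the drift.

**Theorem 2.** Let $\Omega$ be a smooth ball and let $L>0$. There is $N_0$, depending only on $\Omega,g,Q_0,R,L$ and the choice of $\lambda$, and for each target $a$ there is $\delta_0(a)>0$, such that the following holds. If $N\ge N_0$ and $0<\delta\le\delta_0(a)$, then the barrier cost (11) gives a regular $C^2$ value function for every smooth drift with $\|f\|_{C^2(\mathrm{cl}(\Omega))}\le L$.

*Proof.* Here $|\cdot|$, $\langle\cdot,\cdot\rangle$ and $\nabla$ refer to $\mathfrak g$, and constants depend on $f$ only through $L$. Define a 1-form and a function by
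$$\beta=\frac{F^TA\,dx}{N},\qquad U=\frac{Q+F^TAF}{2N^2\lambda^2}\ge0.$$
With $V=2Nv$, equation (1) becomes $H(x,dv)=0$, where
$$H(x,p)=\tfrac12|p-\beta|^2-\tfrac12\chi-U$$
and $\chi$ stands for the cutoff in (11). The point $(a,0)$ is an equilibrium of the Hamiltonian flow with $H=0$. We show that its unstable manifold is the graph of a differential over all of $\Omega$.

**Step 1: near the target.** Put $y=A(a)^{1/2}e/\delta$ and $\sigma=\delta\lambda(a)$, and rescale covectors by $p=\sigma\hat p$. As $\delta\to0$, the metric $\sigma^{-2}\mathfrak g$ converges smoothly to the Euclidean metric on compact sets of $y$. Since $F(a)=0$, both $\beta/\sigma$ and $U$ tend to zero in $C^2$. Hence
$$H\to H_0=\tfrac12\big(\|\hat p\|^2-\chi(\|y\|^2)\big)$$
in $C^2$ on compact sets, uniformly in $f$ and in $N\ge1$.

The origin is hyperbolic for $H_0$, and its unstable manifold is the graph of $\hat p=\sqrt{\chi(\|y\|^2)}\,y/\|y\|$. By (F4), for small $\delta$ the unstable manifold of $H$ contains the graph of a differential $dv$ over $\{\|y\|\le3\}$. Here $v(a)=0$, $dv(a)=0$, $H(x,dv)=0$, and $v/\sigma$ is $C^2$-close to the radial solution for $H_0$. In particular, $v>0$ on this set except at $a$.

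Let $d$ be the $\mathfrak g$-distance from $a$, let $\mathcal K=\{d\le2\sigma\}$, and let $X$ be the vector field dual to $dv-\beta$. In the rescaled coordinates, $\mathcal K$ converges smoothly to $\{\|y\|\le2\}$, and $\sigma X$ converges in $C^1$ to $y/\|y\|$ near the boundary. We may therefore choose $\delta_0(a)$ so that $\chi=1$ near $\partial\mathcal K$ and outside $\mathcal K$, and so that on $\partial\mathcal K$
$$X(d)>0,\qquad\langle\nabla_ZX,Z\rangle>0\quad\text{for all }0\ne Z\perp X.\tag{12}$$

**Step 2: characteristics escape.** Let $\gamma(s)$ be the projection of a Hamiltonian orbit that starts on the graph over $\partial\mathcal K$. Primes denote covariant derivatives along $\gamma$. As long as $\chi=1$,
$$\gamma''=Y\gamma'+\mathrm{grad}\,U,\qquad|\gamma'|^2=1+2U,\tag{13}$$
where $Y$ is the skew-symmetric operator representing $d\beta$, up to sign.

Since $1/\lambda$ is smooth up to the boundary, the Christoffel symbols of $\mathfrak g$ are $O(\lambda)$ and their first derivatives are $O(\lambda^2)$. A covariant $j$-tensor with components $O(\lambda^j)$ has bounded $\mathfrak g$-norm. The components of $\beta$ and the function $U$ are $O(1/N)$ in $C^2(\mathrm{cl}(\Omega))$. Thus, uniformly in $x$, $a$ and $f$,
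$$|\beta|,\ |Y|,\ |\nabla Y|,\ U,\ |\nabla U|,\ |\nabla^2U|\ \le\ \eta:=C/N.\tag{14}$$
We choose $N_0$ so that $\eta$ is small enough for the estimates below.

By (F5), (13) and (14),
$$(\cosh d(\gamma))''\ge\big(|\gamma'|^2-|\gamma''|\big)\cosh d(\gamma)\ge\tfrac12.$$
The first derivative is initially positive by (12). So $\gamma$ never returns to $\mathcal K$, and (13) remains valid. The speed is bounded and $\mathfrak g$ is complete, so $\gamma$ exists for all $s\ge0$. Moreover,
$$\cosh d(\gamma(s))\ge s^2/4.\tag{15}$$

**Step 3: characteristics do not focus.** Vary the initial point of $\gamma$ along the graph of $dv$, in a nonzero direction orthogonal to $X$. Let $\mathcal J$ be the resulting variation field, so that $\mathcal J'(0)=\nabla_{\mathcal J(0)}X$. Differentiating (13) gives
$$\mathcal J''+\mathrm{Rm}(\mathcal J,\gamma')\gamma'=Y\mathcal J'+T\mathcal J,\qquad\langle\mathcal J',\gamma'\rangle=dU(\mathcal J).\tag{16}$$
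Here $\mathrm{Rm}$ is the curvature tensor and $T\mathcal J=(\nabla_{\mathcal J}Y)\gamma'+\nabla_{\mathcal J}\mathrm{grad}\,U$, so $|T|\le C\eta$. The field $\gamma'$ also solves (16).

Write $\mathcal J=Z+\alpha\gamma'$ with $Z\perp\gamma'$. The second equation in (16) gives
$$\alpha'|\gamma'|^2=dU(Z)+\langle Z,\gamma''\rangle,$$
so $|\alpha'|\le C\eta|Z|$. Pairing the first equation with $Z$ gives
$$\langle Z'',Z\rangle=-\langle\mathrm{Rm}(Z,\gamma')\gamma',Z\rangle+\langle YZ'+TZ+\alpha'(Y\gamma'-2\gamma''),Z\rangle.$$
The curvature is at most $-1$ and $|\gamma'|\ge1$. Therefore
$$\tfrac12(|Z|^2)''\ge|Z'|^2+|Z|^2-\eta|Z'||Z|-C\eta|Z|^2\ge0.$$
At $s=0$ we have $\alpha=0$, and (12) gives $\langle Z',Z\rangle>0$. Hence $Z$ never vanishes.

**Step 4: the global solution.** Let $\mathcal M$ consist of the graph over $\mathcal K$ and the forward orbits of its boundary. It is a connected Lagrangian manifold in $\{H=0\}$.

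Along each orbit, the tangent space of $\mathcal M$ is spanned by the flow direction and the variations from Step 3. Since $\gamma'\ne0$ and $Z\ne0$, the projection $\mathcal M\to\Omega$ is a local diffeomorphism. It is proper by (15), so it is a covering. As $\Omega$ is simply connected, it is a diffeomorphism.

Thus $\mathcal M$ is the graph of a closed, hence exact, 1-form. This extends $v$ to a $C^2$ solution of $H(x,dv)=0$ on $\Omega$. Outside $\mathcal K$,
$$(v\circ\gamma)'=|\gamma'|^2+\beta(\gamma')\ge\tfrac12.$$
So $V=2Nv$ is positive definite about $a$ and tends to infinity at $\partial\Omega$.

Every trajectory of finite cost has $\liminf\|e\|=0$, so (2) shows that its cost is at least the initial value of $V$. The feedback $\mu_V$ keeps the state in a compact sublevel set of $V$ and attains this bound. Hence $V=V^*$. ∎

**Corollary 2.** Let $n\in\{2,3\}$. If $\Omega$ is contractible, then (11) makes $V^*$ regular for every target and every drift within a given $C^2$ bound. If $\Omega$ is not contractible, no barrier cost makes $V^*$ regular for any target or drift.

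*Proof.* Combine Theorem 2, Section II-A and Proposition 1. ∎

**Remark 4.** Suppose that the safe sets along an accepting run are smooth balls, and that each target lies in the interior of its ROI. Suppose also that each ROI lies in the safe sets of the transition it ends and of the next one. With the costs (11), the optimal feedbacks visit the ROIs in order, without leaving the safe sets, from every state in the first safe set. The feedbacks depend on $f$, but the costs depend on it only through $L$.

## VI. Examples

Theorem 2 may need a large weight, which distorts the original objective. We now ask whether some distortion is necessary.

Consider $\dot x=\mu$ with $Q=\|e\|^2$ and $R=I$. Let $J^0=\int_0^\infty(\|e\|^2+\|\mu\|^2)\,dt$ be the cost without the barrier, and let $V^0$ be its infimum over trajectories in $\Omega$. The answer depends on the dimension.

**Theorem 3.** For this plant and cost, the following hold.

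1. Let $n=2$, let $\Omega$ be simply connected, and let $\lambda_P$ be its Poincaré density. The barrier cost $B=\varepsilon\|e\|^2\lambda_P^2$ gives a regular $V^*$ for every target and every $\varepsilon>0$. The optimal feedback satisfies $V^0\le J^0\le V^*$, and $V^*\to V^0$ locally uniformly as $\varepsilon\to0$.
2. Let $n\ge3$ and $K>0$. There are a smooth ball $\Omega$, a target, and a circle $\Gamma\subset\Omega$ on which $V^0\le\pi$, such that every continuous regulator has $J^0(\xi)\ge K$ for some $\xi\in\Gamma$.

*Proof.* **Part 1.** For $\eta\in[0,1]$, let $q_\eta=(\|e\|^2+\eta)(1+\varepsilon\lambda_P^2)$. Let $d_\eta$ be the distance from $a$ in the metric $q_\eta\|dx\|^2$.

Suppose $\eta>0$. The functions $\log(\|e\|^2+\eta)$ and $\log\lambda_P$ are subharmonic. So is $\log(1+\varepsilon\lambda_P^2)$, being a convex increasing function of $\log\lambda_P$. The metric therefore has nonpositive curvature. It is complete because it dominates a multiple of the Poincaré metric.

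On compact subsets of $\Omega\setminus\{a\}$, these metrics are smooth and nondegenerate uniformly in $\eta$. By (F5), the functions $d_\eta$ are uniformly bounded in $C^2$ there. They decrease to $d_0$ as $\eta\downarrow0$. So $d_0$ has a locally Lipschitz gradient, of norm $\sqrt{q_0}$, away from $a$.

We have $q_0+\|\dot x\|^2\ge2\sqrt{q_0}\|\dot x\|$, with equality at speed $\sqrt{q_0}$. Hence $V^*=2d_0$. Near $a$, $V^*=O(\|e\|^2)$ and $\nabla V^*\to0$, so $V^*$ is $C^1$ on $\Omega$. It tends to infinity at $\partial\Omega$ by completeness of the Poincaré metric.

Every path from $\xi$ to $a$ in $\Omega$ is compact, so $V^*(\xi)$ decreases to $V^0(\xi)$ as $\varepsilon\downarrow0$. Since $V^0$ is continuous, Dini's theorem makes the convergence locally uniform.

**Part 2.** Choose a smooth function $\theta$ with $\theta(0)=1$ and $\theta(1/4)=0$. Let $\Omega$ be the image of the open unit ball under the shear that replaces $x_3$ by
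$$x_3+(1+\sqrt K)\,\theta(x_1^2+x_2^2).$$
Let $\Gamma$ be the circle of radius $1/2$ about the origin in the $(x_1,x_2)$-plane, and take $a\in\Gamma$. Moving along $\Gamma$ at speed $\|e\|\le1$ shows that $V^0\le\pi$ on $\Gamma$.

A continuous regulator deforms $\Gamma$ into a small ball about $a$. This changes its winding number about $\{x_1=x_2=0\}$, so some trajectory meets that subspace. Every point of $\Omega$ in that subspace has $x_3>\sqrt K$. Since $\|e\|^2+\|\dot x\|^2\ge-\frac{d}{dt}\|e\|^2$, the remaining cost of this trajectory is at least $K$. ∎

Part 2 applies to the regulator obtained from any barrier cost with any weight, provided that regulator is continuous.

## VII. Conclusion and Future Work

Under Assumption 1, the recentered barrier of [1] can give regular value functions for all targets only on convex safe sets. On nonconvex smooth balls, the worst-case loss of the best continuous regulator over targets with small clearance $\tau$ has exact order $1+\sqrt\varepsilon/\tau^2$. A barrier built from a negatively curved metric restores regularity on all smooth balls without a model of the drift. In dimensions two and three, no larger class of safe sets is possible.

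These results concern fully actuated plants and the optimal control problems themselves. They do not establish convergence of any learning law. The corresponding limits for underactuated plants remain open, as does the case of contractible safe sets that are not smooth balls when $n\ge4$.
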